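# Secret Keys and Redundancy under Dependency Constraints: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** The measure $I_{\rm dep}$ of James, Emenheiser, and Crutchfield was designed so that unique information responds to the joint statistics of the sources. We determine, up to a constant, how strong a guarantee this design provides. For finite alphabets, let $U_0$ and $U_1$ be the unique informations of two sources. Their redundancy exceeds their mutual information by at most $\sqrt{3U_0U_1}$. If the first source may speak publicly, it can agree with the target on a key, hidden from the second, at rate at most $U_0+\sqrt{3U_0U_1}$. Examples with independent sources show that the geometric mean is the correct form and that 3 cannot be lowered below 1. The best constant is exactly 1 for identical channels and for randomly switched linear systems. As a consequence, no finite list of linear inequalities describes the dependency structure of three variables. A further example shows that the unique informations do not control the two-way key rate, and that adding a one-bit third source can raise a unique information without bound.

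## I. Introduction

When several parts of a system carry information about another part, one would like to say how much each contributes alone. The partial information decomposition (PID) of Williams and Beer [1] frames the question by dividing what the sources know about a target into redundant, unique, and synergistic parts. It leaves open how to measure them.

Measures with the Blackwell property, such as $I_{\rm BROJA}$ [3], give a source no unique information whenever its channel from the target can be simulated from the other source's. They do so even when the sources are independent. James, Emenheiser, and Crutchfield [2] introduced $I_{\rm dep}$ as an alternative that takes the sources' joint distribution into account and stays nonnegative for two sources.

Their case for it rests on axioms and examples, which leave three matters unsettled. They give no lower bound on the unique information of an informative, independent source beyond what nonnegativity forces. The measure equals none of the secret key agreement rates, so its operational content is unclear. And it was left open whether monotonicity survives a third source.

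We address all three. The main result bounds both redundancy and the source-to-target key rate through the geometric mean of the unique informations. A companion bound holds for any number of sources. If $X_0$ is independent of the others and $T>0$ is the information all sources together have about $Y$, then

$$I_{\rm dep}[X_0\to Y]\ \ge\ \frac{I[X_0:Y]^2}{2T}.$$

Examples show that neither this bound nor the geometric-mean bound can be improved by more than a factor of two.

Section II fixes notation and reviews earlier bounds. Section III states the inequalities, and Section IV gives the examples that limit them. Section V draws consequences for the dependency structure and for monotonicity, and Section VI concludes. The longer proofs are in the appendices.

## II. Background

All variables have finite alphabets, and logarithms are base 2. The sources are $X_0,X_1$ and the target is $Y$. With more sources, Ref. [2] defines the unique information of $X_0$ by letting $X_1$ stand for all the others.

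### A. The Dependency Edges

Write

$$b=I[X_0:Y],\quad c=I[X_1:Y],\quad T=I[X_0X_1:Y],\quad J=I[X_0:X_1].$$

Two maximum entropy distributions are needed. Fixing the two source–target marginals gives the chain $p_{\rm ch}=p(y)p(x_0|y)p(x_1|y)$. Fixing all three pairwise marginals gives $p_\triangle$. In the edge labels of Ref. [2],

$$i=I_{\rm ch}[X_0:Y|X_1],\qquad h=I_{\rm ch}[X_1:Y|X_0],$$

$$k=I_\triangle[X_0:Y|X_1],\qquad j=I_\triangle[X_1:Y|X_0].$$

The holistic synergy is $m=I[X_0:Y|X_1]-k\ge0$. We also set

$$M=I_{\rm ch}[X_0:X_1]=b-i=c-h.$$

The unique informations, redundancy, and synergy of $I_{\rm dep}$ are

$$U_0=\min\{i,k\},\quad U_1=\min\{h,j\},\quad R=b-U_0,\quad S=T-b-c+R.$$

All four are nonnegative [2]. Since $i-h=k-j=b-c$, there are two regimes:

$$(U_0,U_1,R)=\begin{cases}(i,\,h,\,M)&\text{if } i\le k,\\ (k,\,j,\,b-k)&\text{if } k<i.\end{cases}\tag{1}$$

Both $b-k$ and $R-S$ are co-informations of distributions with the given source marginal. Hence

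$$b-k\le J,\qquad R-S\le J.\tag{2}$$

### B. Secret Key Agreement

Suppose the holders of $X_0$ and $Y$ observe many independent samples and seek a common key, while the holder of $X_1$ eavesdrops. Let $K_\to$ be the best rate when only $X_0$ speaks publicly, $K_\leftarrow$ when only $Y$ does, and $K_\leftrightarrow$ when both do. Reference [4] associates the first with the "camel" view of the PID and the second with the "elephant" view. We use three published facts.

**(K1)** [6] $K_\to=\max\big(I[Z:Y|Z']-I[Z:X_1|Z']\big)$ over Markov chains $Z'-Z-X_0-X_1Y$. In particular, $K_\to\ge b-J$, and $K_\to$ depends only on the marginals of $X_0Y$ and $X_0X_1$.

**(K2)** [5, 6] $K_\to\le K_\leftrightarrow\le\min\{b,\ I[X_0:Y|X_1]\}$.

**(K3)** [7; see also 8, Eqs. (15) and (16)] For every variable $E$ jointly distributed with the other three,

$$K_\leftrightarrow\le I[X_0:Y|E]+I[X_0Y:E|X_1].$$

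### C. Earlier Bounds

The elephant rate is understood: $K_\leftarrow$ is at most the BROJA unique information [8, 9], which is at most $U_0$. The other two rates can exceed $U_0$, as the values in Refs. [2, 4] show. Continuity and additivity of $I_{\rm dep}$ are studied in Ref. [10], and Ref. [11] surveys PID measures and their properties. We know of no earlier bound on $K_\to$ in terms of $U_0$ and $U_1$.

The closest inequality comes from additive combinatorics. Green, Manners, and Tao [12, Lemma 1.1] compare arbitrary and independent couplings of two group-valued variables. For additive-noise channels, their result reads $M-J\le i+h$. Such a bound does not become small when just one of $i,h$ does.

Our proof adjoins conditionally independent copies, a device due to Zhang and Yeung [14]. Matúš [15] iterated it to obtain infinite families of inequalities, which our Eq. (5) resembles.

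## III. The Square-Root Law

### A. Resampling the Sources

The chain $p_{\rm ch}$ resamples the sources independently given the target, and this can raise their mutual information from $J$ to $M$. To control the rise, define

$$\Gamma=\sup_E\big(I[X_0:E]+I[X_1:E]-I[Y:E]\big),\qquad \delta=M-\Gamma,$$

where $E$ ranges over finite variables with $E-Y-X_0X_1$. For such $E$,

$$I[X_0:E]+I[X_1:E]\le J+I[X_0X_1:E]\le J+I[Y:E].$$

Moreover, the right side of (K3) equals $b-I[X_0:E]+I[Y:E]-I[X_1:E]$. Thus $\Gamma\le J$ and $K_\leftrightarrow\le b-\Gamma$. Equivalently,

$$M-J\le\delta,\qquad K_\leftrightarrow\le i+\delta.\tag{3}$$

**Theorem 1.** *Every distribution satisfies*

$$\delta\le\sqrt{3ih},\tag{4}$$

*and, for every integer $n\ge0$,*

$$n\delta\le h+\tfrac12n(n+1)\,i.\tag{5}$$

The idea is to give the eavesdropper more and more independent readings of the two channels. If $\delta$ were too large, the information in one further reading would eventually have to be negative. Appendix A gives the proof.

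### B. Bounds on the Decomposition

**Theorem 2.** *For every distribution, the $I_{\rm dep}$ decomposition satisfies*

$$R\le J+\sqrt{3U_0U_1},\tag{6}$$

$$K_\to\le U_0+\sqrt{3U_0U_1},\tag{7}$$

$$K_\leftrightarrow\le U_0+\max\{m,\sqrt{3U_0U_1}\},\tag{8}$$

$$K_\to^2\le(2T-K_\to)\,U_0.\tag{9}$$

This is proved in Appendix B. None of the bounds involves the alphabet sizes. If $J=0$, then $K_\to=b$ by (K1) and (K2), and Eq. (9) gives the inequality in the Introduction.

### C. Two Classes with the Exact Constant

Call a system *switched linear* if it has the following form. A vector $W$ is uniform on a finite vector space, and $Y$ is a linear function of $W$. A pair of switches $(\theta_0,\theta_1)$ has any joint distribution and is independent of $W$. Each source is $X_\nu=(\theta_\nu,L_\nu(\theta_\nu)W)$, where $L_\nu(\theta_\nu)$ is a linear map. This class includes the usual examples built from copies, exclusive-ors, and erasures.

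**Theorem 3.** *Suppose the channels $p(x_0|y)$ and $p(x_1|y)$ are identical, or the system is switched linear. Then 3 may be replaced by 1 in Eqs. (4) and (6)–(8). In neither class does a smaller constant work in Eq. (6) or (7).*

Appendix C proves the upper bounds. The examples below prove optimality.

## IV. Examples & Comparisons

Fix integers $0<r<N$. Draw $W_1,\dots,W_N$ independently and uniformly from $q$ symbols. The **Shuffle** distribution has

$$X_0=(W_1,\dots,W_r),\qquad X_1=(W_{r+1},\dots,W_N),$$

and its target $Y$ is the multiset of all $N$ values. The case $N=q=2$ is the **Sum** distribution of Ref. [2]. Put $t=r/N$ and $L=\log q$, and let $q\to\infty$ with $N$ fixed.

The sources are independent, so $J=0$ and $K_\to=K_\leftrightarrow=b$. Since $H[W_1\cdots W_N|Y]\le\log N!$,

$$T=NL+O(1),\qquad b=rL+O(1),\qquad c=(N-r)L+O(1).$$

To realize $p_{\rm ch}$, take an independent uniform permutation $\pi$ and replace $X_1$ by $(W_{\pi(r+1)},\dots,W_{\pi(N)})$. The two sources then share $r(N-r)/N$ indices on average. Conditioning on $\pi$ changes their joint entropy by at most $\log N!$, so

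$$M=t(1-t)NL+O(1).$$

By Eq. (2), $b-k\le0\le M$, and therefore $R=M$. Table I lists the limits.

| | $R/T$ | $U_0/T$ | $U_1/T$ | $S/T$ |
|---|---|---|---|---|
| $I_{\rm dep}$ | $t(1-t)$ | $t^2$ | $(1-t)^2$ | $t(1-t)$ |
| Any Blackwell measure, $t\le\frac12$ | $t$ | $0$ | $1-2t$ | $t$ |

*Table I. Decompositions of **Shuffle** as $q\to\infty$. The key rate satisfies $K_\to/T\to t$. For $t\le\frac12$, the first $r$ coordinates of $X_1$ simulate the channel to $X_0$, which gives the second row.*

To leading order, $I_{\rm dep}$ therefore has

$$R=\sqrt{U_0U_1},\qquad K_\to=U_0+\sqrt{U_0U_1},\qquad K_\to^2=TU_0,$$

and the ratio $U_0/U_1$ can approach any positive value. So the 3 in Eqs. (6) and (7) cannot go below 1, and Eq. (9) is tight within a factor of two. No multiple of $U_0^\gamma U_1^{1-\gamma}$ with $\gamma\ne\frac12$ can replace the geometric mean.

At $t=\frac12$ the channels are identical, which proves optimality in the first class of Theorem 3. A Blackwell measure has $U_0=U_1=0$ there, while $K_\to$ is about $T/2$. Such a measure obeys no analogue of Eq. (6), (7), or (9).

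For the second class, let $q$ be a prime power and $Y=(W_1,\dots,W_N)$. Choose a uniform $r$-subset $\theta$ of the indices. Give both sources $\theta$, give $X_0$ the coordinates in $\theta$, and give $X_1$ the rest. The formulas for $T,b,c,M$ now hold without error terms, and $J=\log\binom Nr$ is bounded. This switched linear system has the same limits as **Shuffle**.

Finally, consider **Pnt. Unq.** [16], in which a fair coin decides which source sees a target bit. Its channels are identical, $K_\to=\frac12$ bit [4], and $U_0=U_1=\frac14$ bit. Reference [2] found this quarter bit hard to interpret. Theorem 3 gives $U_0\ge K_\to/2$ for identical channels, so the quarter bit is the least value compatible with that key rate.

## V. Discussion

### A. Linear versus Curved Constraints

Redundancy between independent sources is called mechanistic [17]. Equation (6) says that, under $I_{\rm dep}$, it requires unique information from both sources. Up to the constant, this is the only new constraint on the cone of decompositions.

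Let $\mathcal C$ be the closed convex cone generated by the vectors $(J,R,U_0,U_1,S)$ of all distributions. For $\kappa>0$, let $\mathcal C_\kappa$ be the closed convex cone of nonnegative vectors satisfying

$$R-J\le\min\{S,\sqrt{\kappa U_0U_1}\}.$$

**Theorem 4.** *We have $\mathcal C_1\subseteq\mathcal C\subseteq\mathcal C_3$, and switched linear systems generate exactly $\mathcal C_1$. The cone $\mathcal C$ is not polyhedral. Nor is the closed convex cone generated by the vectors listing all joint entropies at all nine nodes of the three-variable constraint lattice.*

The proof is in Appendix D. For a single distribution, the closed entropy cone of three variables is polyhedral [13], and infinitely many inequalities first become necessary with four [15]. Comparing nodes of the constraint lattice makes them necessary with three.

### B. Conversation and a Third Source

Reference [4] observed that two-way communication can draw on third-order connected information. The next result shows that the term $m$ in Eq. (8) cannot be dropped.

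**Theorem 5.** *For every integer $q\ge2$ there is a distribution with $U_0,U_1\le1$ and $K_\leftrightarrow\ge\log q$. Adjoining a suitable binary source $X_2$ gives $X_0$ a unique information of at least $\frac12\log q$.*

Appendix E gives the construction, which also answers the monotonicity question of Ref. [2]. We use the usual convention that $I_\cap[0\cdot1]$ is computed from the marginal of $X_0X_1Y$, so it equals $b-U_0$. In the three-source lattice, node $0$ covers only $0\cdot12$. Thus $I_\cap[0\cdot12]$ is $b$ minus the three-source unique information of $X_0$. Axiom **(M)** requires $I_\cap[0\cdot1]\le I_\cap[0\cdot12]$, whereas here

$$I_\cap[0\cdot1]-I_\cap[0\cdot12]\ge\tfrac12\log q-1.$$

### C. Limitations

We have not found the best constant for general distributions. It lies between 1 and 3. An example requiring more than 1 must have distinct channels and must not be switched linear.

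The bounds also run in one direction. They show that a key rate forces unique information, and do not show that unique information yields a key.

## VI. Conclusion

Although $I_{\rm dep}$ is not a secret key rate, it bounds both one-way rates: the elephant rate linearly, as was known, and the camel rate through a square root. **Shuffle** shows that the square root cannot be removed. The same law limits mechanistic redundancy and makes the three-variable dependency structure nonpolyhedral. The guarantee stops at two-way communication, where holistic synergy enters, and the measure is not monotone once a third source is present.

## Appendix A: Repeated Resampling

We prove Theorem 1. Draw $A_1,A_2,\dots$ from $p(x_0|Y)$ and $B_1,B_2,\dots$ from $p(x_1|Y)$. Given $Y$, these are independent of one another and of $X_0X_1$. For $r,s\ge0$ set

$$E_{r,s}=(A_1,\dots,A_r,B_1,\dots,B_s),\qquad \varphi(r,s)=b+c-\Gamma-I[Y:E_{r,s}].$$

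The triples $(A_{r+1},Y,E_{r,s})$ and $(X_0,Y,E_{r,s})$ have the same law, and likewise for $B_{s+1}$ and $X_1$. The chain rule therefore gives

$$\alpha(r,s):=\varphi(r,s)-\varphi(r+1,s)=I[X_0:Y|E_{r,s}]=b-I[X_0:E_{r,s}],$$

$$\beta(r,s):=\varphi(r,s)-\varphi(r,s+1)=I[X_1:Y|E_{r,s}]=c-I[X_1:E_{r,s}].$$

Both are nonnegative and nonincreasing in each argument. Also,

$$\varphi(1,1)=\delta,\qquad\alpha(0,1)=i,\qquad\beta(1,0)=h.$$

Using $E_{r,s}$ in the definition of $\Gamma$ gives $\varphi(r,s)\le\alpha(r,s)+\beta(r,s)$, that is, $\alpha(r,s)\ge\varphi(r,s+1)$. Combine this with the identity $\beta(r+1,s)-\beta(r,s)=\alpha(r,s+1)-\alpha(r,s)$. The result and its mirror image are

$$\beta(r+1,s)\le\beta(r,s)+\alpha(r,s+1)-\varphi(r,s+1),\tag{A1}$$

$$\alpha(r,s+1)\le\alpha(r,s)+\beta(r+1,s)-\varphi(r+1,s).\tag{A2}$$

### The linear family

For $r\ge1$ we have $\alpha(r,1)\le i$, and hence $\varphi(r,1)\ge\delta-(r-1)i$. Equation (A1) with $s=0$ yields

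$$\beta(r+1,0)\le\beta(r,0)+ri-\delta.$$

Sum over $r=1,\dots,n$ and use $\beta(n+1,0)\ge0$. This is Eq. (5).

### Two moves

Call a real triple $(x,u,v)$ *admissible* if, for some $r,s\ge1$,

$$\varphi(r,s)\ge x,\qquad\alpha(r-1,s)\le u,\qquad\beta(r,s-1)\le v.$$

Admissibility forces $u,v\ge0$. The triple $(\delta,i,h)$ is admissible.

Given an admissible triple, put $w=u+v-x$. By monotonicity, Eq. (A1) at $(r,s-1)$ and Eq. (A2) at $(r-1,s)$ give

$$\beta(r+1,s-1)\le w,\qquad\alpha(r-1,s+1)\le w.$$

Since $\alpha(r,s)\le u$, we have $\varphi(r+1,s)\ge x-u$. So the point $(r+1,s)$ shows that

$$(x-u,\ u,\ w)\tag{A3}$$

is admissible. Monotonicity further gives $\beta(r+1,s)\le w$ and $\alpha(r,s+1)\le w$, whence $\varphi(r+1,s+1)\ge x-u-w$. So the point $(r+1,s+1)$ shows that

$$(x-u-w,\ w,\ w)\tag{A4}$$

is admissible. Exchanging the sources gives the mirror images of both moves.

### Descent

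The remaining argument follows the pattern of Gauss's reduction of quadratic forms. Call an admissible triple *bad* if $x>0$ and $D=x^2-3uv>0$. We claim that every bad triple leads to a bad triple $(x',u',v')$ with

$$D'\ge D,\qquad u'+v'\le u+v-x'.\tag{A5}$$

By symmetry, assume $u\le v$.

CASE 1: $x\ge2u$. Use Eq. (A3). Then $x'=x-u>0$ and $u'+v'=u+v-x'$, while

$$D'=D+u(x-2u)\ge D.$$

CASE 2: $x<2u$. Here $u>0$ and $3uv<x^2<4u^2$, so $u>3v/4$. It follows that $x^2>9v^2/4$, that is, $2x>3v$. Use Eq. (A4). Then $x'=2x-2u-v>0$ and $u'+v'=u+v-x'-u$, while

$$D'=D+(v-u)(2x-u-2v)\ge D.$$

This proves the claim. Suppose now that a bad triple exists, with $D=D_0$, and iterate. At every step $x'\ge\sqrt{D'}\ge\sqrt{D_0}$. By Eq. (A5), $u+v$ falls by at least $\sqrt{D_0}$ each time, contradicting $u,v\ge0$. So $(\delta,i,h)$ is not bad, which is Eq. (4). ∎

## Appendix B: From Edges to the Decomposition

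We prove Theorem 2. By (K1), the distributions $p$ and $p_\triangle$ have the same rate $K_\to$. Applying (K2) to $p_\triangle$ and to $p$ gives

$$K_\to\le k,\qquad K_\leftrightarrow\le k+m.\tag{B1}$$

If $k<i$, Eqs. (6)–(8) follow from Eqs. (1), (2), and (B1). If $i\le k$, they follow from Eqs. (1), (3), and (4).

For Eq. (9), write $K=K_\to$ and assume $K>0$. By (K2), $K\le b$ and $K\le T-c$. Since $h=c-b+i$, this gives

$$h+2K\le T+i.$$

Equations (3) and (5) give $nK\le ni+h+\frac12n(n+1)i$. Add the two inequalities and put $\ell=n+2$:

$$\ell K\le T+\tfrac12\ell(\ell-1)\,i.$$

This holds for $\ell\ge2$, and also for $\ell=1$ because $K\le T$. Letting $\ell\to\infty$ shows that $i>0$. Now take $\rho=K/i$ and $\ell=\lceil\rho\rceil$. Then

$$2T\ge i\big[\rho^2+\rho+(\ell-\rho)(\rho+1-\ell)\big]\ge K^2/i+K.$$

Thus $K^2\le(2T-K)i$. Also $K^2\le(2T-K)k$, since $K\le k$ and $K\le T$. Taking the minimum proves Eq. (9). ∎

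## Appendix C: The Constant One

By Appendix B, the upper bounds in Theorem 3 follow once we show $\delta\le\sqrt{ih}$.

### Identical channels

Take $E=A_1$, as in the one-copy argument of Ref. [12]. Then $I[X_0:E]=I[X_1:E]=M$ and $I[Y:E]=b$. Hence $\Gamma\ge2M-b$, and $\delta\le b-M=i=h$.

### Switched linear systems

Identify a linear function of $W$ with the subspace of functionals spanned by its coordinates. Measure information in units of the logarithm of the field size. Let $V$ be the subspace of $Y$. Let $P$ and $Q$ be the intersections of $V$ with the row spaces of $L_0(\theta_0)$ and $L_1(\theta_1)$.

After an invertible recoding, $X_0$ consists of $\theta_0$, the values of the functionals in $P$, and noise that is independent of $Y$ given $\theta_0$. The same holds for $X_1$ and $Q$. Under $p_{\rm ch}$ the switches are independent. So, with $Q'$ a copy of $Q$ independent of $P$,

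$$b=\mathbb E\dim P,\qquad c=\mathbb E\dim Q,\qquad M=\mathbb E\dim(P\cap Q').$$

Each subspace $F\subseteq V$ defines a function of $Y$, and therefore

$$\Gamma\ge\mathbb E\dim(P\cap F)+\mathbb E\dim(Q\cap F)-\dim F.\tag{C1}$$

We use a Harder–Narasimhan flag, a standard tool for filtered vector spaces [18]. Put $f(F)=\mathbb E\dim(P\cap F)$. Starting from $F_0=0$, choose $F_\ell\supsetneq F_{\ell-1}$ inside $V$ to maximize

$$a_\ell=\frac{f(F_\ell)-f(F_{\ell-1})}{d_\ell},\qquad d_\ell=\dim F_\ell-\dim F_{\ell-1},$$

and stop on reaching $V$. The slopes $a_\ell$ lie in $[0,1]$. They are nonincreasing, since otherwise $F_{\ell+1}$ would have been a better choice than $F_\ell$.

For a subspace $G\subseteq V$, let $G_\ell$ be the image of $G\cap F_\ell$ in $F_\ell/F_{\ell-1}$. Then $\sum_\ell\dim G_\ell=\dim G$ and $(P\cap G)_\ell\subseteq P_\ell\cap G_\ell$. If $F$ is the preimage of $G_\ell$ in $F_\ell$, then

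$$\dim(P_\ell\cap G_\ell)=\dim(P\cap F)-\dim(P\cap F_{\ell-1}).$$

For fixed $G$, maximality of $a_\ell$ bounds the mean of this by $a_\ell\dim G_\ell$. Apply this with $G=Q'$, and put $g_\ell=\mathbb E\dim Q_\ell/d_\ell\in[0,1]$. We obtain

$$b=\sum d_\ell a_\ell,\qquad c=\sum d_\ell g_\ell,\qquad M\le\sum d_\ell a_\ell g_\ell.\tag{C2}$$

By Eq. (C1), every initial partial sum of $\sum d_\ell(a_\ell+g_\ell-1)$, including the empty one, is at most $\Gamma$. Taking convex combinations, for any nonincreasing weights $\omega_\ell\in[0,1]$,

$$\sum d_\ell\,\omega_\ell\,(a_\ell+g_\ell-1)\le\Gamma.\tag{C3}$$

Fix $t\in(0,1)$. For $a\in[0,1]$ let $z=(1-t)(1-a)$ and

$$\omega(a)=\max\{0,\ 1-z/(2ta)\},\qquad\omega(0)=0.$$

This function is nondecreasing, with values in $[0,1]$. For all $g\in[0,1]$,

$$ag\le t^2a+(1-t)^2g+2t(1-t)\,\omega(a)(a+g-1).\tag{C4}$$

Both sides are affine in $g$, so it suffices to check the endpoints. At $g=1$ the claim reads $2ta-z\le2ta\,\omega(a)$, which holds by definition. At $g=0$ it reads $2z\,\omega(a)\le ta$. This is trivial if $\omega(a)=0$, and otherwise it is $(ta-z)^2\ge0$.

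Equations (C2)–(C4) give $M\le t^2b+(1-t)^2c+2t(1-t)\Gamma$. Substituting $b=M+i$ and $c=M+h$,

$$2\delta\le\frac{t}{1-t}\,i+\frac{1-t}{t}\,h.$$

The infimum of the right side over $t$ is $2\sqrt{ih}$. ∎

## Appendix D: The Cone of Decompositions

We prove Theorem 4. Equations (2) and (6) give $\mathcal C\subseteq\mathcal C_3$. By Theorem 3, switched linear systems lie in $\mathcal C_1$.

For the reverse inclusion, use the following systems of fair bits, in which any unmentioned variable is constant. All are linear, and nonnegativity alone fixes their decompositions.

| System | $(J,R,U_0,U_1,S)$ |
|---|---|
| $X_0=X_1=Y$ | $(1,1,0,0,0)$ |
| $X_0=X_1$ | $(1,0,0,0,0)$ |
| $X_0=Y$ | $(0,0,1,0,0)$ |
| $X_1=Y$ | $(0,0,0,1,0)$ |
| $Y=X_0\oplus X_1$, independent sources | $(0,0,0,0,1)$ |

By Section IV and closure, switched linear systems also generate

$$v_\lambda=(0,1,\lambda,1/\lambda,1)\qquad\text{for every }\lambda>0.$$

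A point of $\mathcal C_1$ with $R\le J$ is a nonnegative combination of the five rows. If $R>J$, then $U_0,U_1>0$. Subtract $J$ times the first row and $(R-J)v_\lambda$, with $\lambda=\sqrt{U_0/U_1}$. The inequalities defining $\mathcal C_1$ say that the remainder is a nonnegative combination of the last three rows. So switched linear systems generate $\mathcal C_1$, and $\mathcal C_1\subseteq\mathcal C$.

Suppose $\mathcal C$ had finitely many generators. Each generator with $U_0=0$ has $R-J\le0$, because it lies in $\mathcal C_3$. Some finite $\Lambda$ would then give $R-J\le\Lambda U_0$ on all generators, and so on $\mathcal C$. The vector $v_\lambda$ violates this for small $\lambda$.

On the cone of full dependency structures, $M-J$, $i$, and $h$ are linear functionals. The conditions $i,h\ge0$ and $M-J\le\sqrt{3ih}$ define a closed convex cone, so they hold throughout. Finite generation would again give $M-J\le\Lambda i$. But **Shuffle** has $(M-J)/i\to(1-t)/t$, which is unbounded as $t\to0$. ∎

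## Appendix E: Two Distributions with the Same Pairs

We prove Theorem 5 by switching among copies of the dyadic and triadic patterns of Ref. [19].

Write $(Z_0,Z_1,Z_2)=(X_0,X_1,Y)$, with subscripts modulo 3. Each $Z_\nu=(s_\nu,W_\nu^0,W_\nu^1)$ consists of a bit and two $q$-ary registers. Impose three links, with superscripts modulo 2:

$$W_\nu^{\,s_{\nu+1}}=W_{\nu+1}^{\,1+s_\nu+s_{\nu+1}}.$$

In $p_{\rm even}$, the bits are uniform subject to even parity, and the registers are then uniform subject to the links. Define $p_{\rm odd}$ in the same way with odd parity. Our example is $p_{\rm even}$. Put $L=\log q$.

Call $W_\nu^{s_{\nu+1}}$ the forward register of $Z_\nu$. With odd parity, the links equate the three forward registers and leave the other three free. With even parity, they join each forward register to the next variable's other register, forming three disjoint pairs.

In both cases, the pair $(Z_\nu,Z_{\nu+1})$ has two independent fair bits and four registers that are uniform subject to that pair's link alone. So the two distributions have the same pairwise marginals.

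### Two sources

Each variable has entropy $1+2L$, each pair has entropy $2+3L$, and $H[p_{\rm odd}]=2+4L$. Since $H[p_\triangle]\ge H[p_{\rm odd}]$,

$$k=j\le2(2+3L)-(1+2L)-(2+4L)=1.$$

Hence $U_0,U_1\le1$.

Under $p_{\rm even}$, let $X_0$ and $Y$ announce their bits. Both can then locate their common register. It is uniform and independent of $X_1$ and of all the bits. Hence $K_\leftrightarrow\ge L$.

### Three sources

Adjoin $X_2=s_0$. Let $i'$ and $k'$ be the edges computed with $X_1X_2$ in place of $X_1$.

The new pairwise marginals force $X_2=s_0$, force $X_2+s_1+s_2$ to be even, and force all three links. Every distribution having them is thus supported within the support of the true distribution. The true distribution is uniform on that support, so it has maximum entropy. Therefore

$$k'=I[X_0:Y|X_1,s_0]=L.$$

For $i'$, draw $A$ from $p(x_0|Y)$, conditionally independently of the sources. Its bit $s'$ is uniform and independent of $(Y,X_1,X_2)$. The pair $X_1X_2$ determines $s_2$, and so together with $A$ it reveals the target register $W_2^{s'}$. With probability $\frac12$ we have $s'=s_0$. The register $W_2^{s_0}$ is uniform and independent of $(X_1,X_2,s')$. Thus

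$$i'=I[A:Y|X_1X_2]\ge I[A:Y|X_1X_2,s']\ge L/2.$$

The three-source unique information of $X_0$ is $\min\{i',k'\}\ge L/2$. ∎
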